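\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs,graphicx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\eB}{\epsilon_{\mathrm{BLUE}}}
\newcommand{\Etot}{E_{\mathrm{tot}}}
\newcommand{\Es}{E^\star}
\newcommand{\Gf}{\mathcal G_{\mathrm f}}
\newcommand{\Lf}{L_{\mathrm f}}
\newcommand{\one}{\bm 1}
\newcommand{\f}{\bm f}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimax Error Bounds and Network Configuration for Consensus-Plus-Innovations Estimation with Per-Agent Quantizers}
\author{Claude}
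\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus-plus-innovations estimators fuse noisy measurements over delayed, finite-rate links.
Upper bounds on their error are known, but these do not reveal how accurate a given network can be, or how far a configuration is from the best one.
We address both questions for a static scalar state on a connected, undirected, unweighted graph, where each agent uses one undithered uniform quantizer, without overload, on all its outgoing links.
The error is minimized over all gains that keep the update convex, and maximized over the state and over independent zero-mean noise with given variance bounds.
We show that this minimax error is governed by the worst group of agents, through the smaller of the group's own best linear estimation error and the inverse of a grounded Laplacian eigenvalue.
The upper and lower bounds differ by a factor polynomial in the maximum degree and the number of bits per message, independently of the network size and of the bounded delays.
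We then choose the graph, the rates, and the gains jointly by solving polynomially many linear programs.
For any target error $\epsilon$ between the centralized linear error and half the error of the best sensor, the design attains error $2\epsilon$.
Its total rate exceeds the least total rate that attains $\epsilon$ by $O(\log d+\log\log(N\kappa/\epsilon))$ bits per agent, where $N$ is the number of agents, $d$ is the maximum feasible degree, and $\kappa$ is the quantizer range.
\end{abstract}

\section{Introduction}
A network of inexpensive sensors can estimate an unknown quantity far more accurately than any one of its members.
The consensus-plus-innovations recursion~\cite{kar2012} pursues this goal without a fusion center: each agent moves its estimate toward the values reported by its neighbors and toward its own measurement.
Over digital links, the reported values are rounded and late.
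The designer must therefore decide which links to activate, how many bits to send, and which gains to use.

Barzegaran and Jafarkhani~\cite{source} posed these decisions as a single problem.
For constant gains and deterministic quantizers, they bounded the steady-state error using only the configuration and the sensor variances, and they reduced this bound by a local search.
They also reported that the bound is conservative and ranks configurations weakly, and suggested tightening it by exploiting cancellation among quantization errors.
Two questions remain.
What is the smallest error that can be guaranteed from the variances on a given network?
Can a configuration be found efficiently that competes with all others in actual error, rather than in the value of a bound?

Earlier work treats parts of the first question.
Ceragioli and Frasca~\cite{ceragioli} studied a continuous-time version of the quantized consensus term.
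They bounded its disagreement through the algebraic connectivity and constructed equilibria with spread of order $N^2$ on the line.
Amir et al.~\cite{amir} proved approximate learning for rounded averaging on graphs of slow growth.
Stagnation of rounded diffusion on lattices has been examined by scaling arguments~\cite{ciliberti} and by numerical analysis~\cite{croci}.
None of these works gives a lower bound on the estimation error of an arbitrary network.
Regarding the second question, spectral topology design~\cite{ghosh} optimizes a convergence rate and does not assign bits.
Dithering~\cite{kar2010}, encoders with memory~\cite{li2011}, and average-preserving updates~\cite{frasca} change the recursion itself, and our lower bound does not apply to them.
Table~\ref{tab:related} summarizes the closest results.

This paper answers both questions, up to the factors stated below, when each agent uses the same undithered uniform quantizer on all its outgoing links.
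Different agents may use different resolutions, so every network with a common link rate is included.
The state is scalar and static, the graph is connected, undirected, and unweighted, and the quantizers do not overload.
Errors are measured in the worst case over independent zero-mean noise with given variance bounds.
Our contributions are as follows.
\begin{itemize}
\item We prove a converse for every graph and all convex gains, including time-varying and data-dependent ones. It rests on a construction of profiles below which the quantized estimates can never fall (Lemmas~\ref{lem:force} and~\ref{lem:barrier}).
\item We give a geometrically decreasing schedule of inverse-variance innovation gains that meets the converse up to a factor $O(d^5(\bar b+\log d)^2)$, where $d$ is the maximum degree and $\bar b$ is the largest number of bits per message (Lemma~\ref{lem:anneal} and Theorem~\ref{thm:law}).
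\item For a target $\epsilon$ between the centralized linear error and half the error of the best sensor, we design a network with error at most $2\epsilon$. Its total rate is within $O(\log d+\log\log(N\kappa/\epsilon))$ bits per agent of the global optimum for error $\epsilon$. Here $d$ refers to the feasible links, $\kappa$ is the quantizer range, and no per-agent budgets are imposed (Theorem~\ref{thm:design}).
\item For identical sensors and a common quantizer spacing no larger than the noise level, we find the exact order of the minimax error on grids. On a line, the quantization term decreases only as $2^{-b/5}$ with the number of bits $b$ (Corollary~\ref{cor:examples}).
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Closest Results for Undithered Quantization}
\label{tab:related}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lccc}
\toprule
Work & Upper bound & Lower bound & Design guarantee\\
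\midrule
\cite{ceragioli} & Disagreement & Line graph & None\\
\cite{amir} & Approximate learning & None & None\\
\cite{source} & Error, constant gains & None & Local, for a bound\\
This work & Minimax error & Every graph & Global, approximate\\
\bottomrule
\end{tabular}}
\end{table}

Section~\ref{sec:problem} defines the minimax error, and Section~\ref{sec:framework} bounds it from both sides.
Section~\ref{sec:design} treats network design, Section~\ref{sec:evaluation} evaluates standard topologies, and Section~\ref{sec:conclusion} concludes.
The appendix contains the proofs.

\emph{Notation:} Vectors are bold, $\bm e_n$ is the $n$-th unit vector, and $\one$ has all entries equal to one.
Inequalities between vectors and the positive part $x_+=\max\{x,0\}$ are taken entry by entry.
For $\bm s>0$, we write $\langle\f,\bm g\rangle_s=\sum_ns_nf_ng_n$ and $\|\f\|_s^2=\langle\f,\f\rangle_s$.
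The subscripts $\min$ and $\max$ indicate extremes over the agents.
The constant $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Problem Statement}\label{sec:problem}
The agents $\cN=\{1,\ldots,N\}$, $N\ge3$, estimate a state $p^\star\in\mathbb R$.
Agent~$n$ holds one measurement
\begin{equation}
\tilde p_n=p^\star+v_n,\qquad \E v_n=0,\quad \E v_n^2\le\sigma_n^2,
\label{eq:model}
\end{equation}
where the $v_n$ are independent and the $\sigma_n>0$ are known.
Its precision is $w_n=\sigma_n^{-2}$.

The communication graph $\cG=(\cN,\mathcal E)$ is connected and undirected, with neighbor sets $\cN_n$, degrees $d_n$, and maximum degree $d\ge2$.
Its Laplacian satisfies $\f^\top L\f=\sum_{(n,m)\in\mathcal E}(f_n-f_m)^2$ and $\|L\|\le2d$.
Each link has an integer delay $0\le\tau_{n,m}\le\tau_{\max}$, and $\tau_{\max}$ is known.

Fix a range $\kappa\ge\sigma_{\max}$.
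Agent~$n$ has an integer resolution $b_n\ge1$ and transmits through
\begin{equation}
Q_n(x)=\Delta_n\big(\lfloor x/\Delta_n\rfloor+\tfrac12\big),\qquad \Delta_n=2\kappa\,2^{-b_n}.
\label{eq:quantizer}
\end{equation}
This quantizer has $2^{b_n}$ levels in $[-\kappa,\kappa)$.
We apply~\eqref{eq:quantizer} on the whole real line, so there is no overload; Remark~\ref{rem:range} treats measurements confined to the range.
Let $\bar b=\max_nb_n$.

Starting from $\hat p_n[k]=\tilde p_n$ for $k\le0$, the agents run
\begin{align}
\hat p_n[k+1]={}&\hat p_n[k]+\beta_n[k]\big(\tilde p_n-\hat p_n[k]\big)\label{eq:estimator}\\
&+\alpha_n[k]\sum_{m\in\cN_n}\big(Q_m(\hat p_m[k-\tau_{n,m}])-\hat p_n[k]\big).\nonumber
\end{align}

\begin{assumption}[Convex gains]\label{ass:gains}
For all $n$ and $k$, $\alpha_n[k]\ge0$, $\beta_n[k]\ge0$, and $d_n\alpha_n[k]+\beta_n[k]\le1$.
\end{assumption}

The gains may otherwise be arbitrary, and in particular random or data-dependent.
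The estimator of~\cite{source} uses a common constant $\alpha$ and constant $\beta_n\propto w_n$.
We adopt its performance measure,
\begin{equation}
\Etot=\max_n\limsup_{k\to\infty}\big(\E|\hat p_n[k]-p^\star|^2\big)^{1/2}.
\end{equation}
The \emph{minimax error} of the configuration $(\cG,\bm b)$ is
\begin{equation}
\Es=\inf_{\text{gains}}\ \sup_{p^\star,\ \text{noise}}\Etot,
\label{eq:minimax}
\end{equation}
where the gains obey Assumption~\ref{ass:gains} and the noise obeys~\eqref{eq:model}.
No guarantee for~\eqref{eq:estimator} that is computed from the configuration, the gains, and the variances can be smaller than $\Es$.

\section{Error Framework}\label{sec:framework}
We attach two numbers to each nonempty group $\cS\subseteq\cN$.
The first is the error of the best linear unbiased estimate (BLUE) formed from the measurements of the group,
\begin{equation}
\eB(\cS)=\Big(\sum_{n\in\cS}w_n\Big)^{-1/2}.
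\end{equation}
For the second, let $q_n=\frac12\sum_{m\in\cN_n}\Delta_m$ be the largest total rounding error that Agent~$n$ can receive in one slot.
This is the quantization load of~\cite{source} without the consensus gain.
Define
\begin{equation}
\lambda(\cS)=\min_{\f\ne\bm0,\ \supp\f\subseteq\cS}\frac{\f^\top L\f}{\|\f\|_q^2}.
\end{equation}
This is the smallest load-weighted eigenvalue of the Laplacian grounded outside $\cS$.
Its inverse has the units of the state, and it is large when the group is coarsely quantized or weakly attached to the other agents.
With $1/\lambda(\cN)=\infty$, define for $t>0$
\begin{equation}
\Phi(t)=\max_{\emptyset\ne\cS\subseteq\cN}\ \min\Big\{\eB(\cS),\ \frac{t}{\lambda(\cS)}\Big\}.
\label{eq:phi}
\end{equation}
Thus, a group limits the accuracy when it is both poorly informed and hard to correct from outside.

We begin with the converse.
Call $\bm z\ge\bm0$ a \emph{barrier} if
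\begin{equation}
d_nz_n\le\sum_{m\in\cN_n}Q_m(z_m)\quad\text{for all }n,
\label{eq:barrier}
\end{equation}
and call $\max_nz_n$ its height.
Estimates that start above a barrier remain above it, whatever the gains and delays.

\begin{lemma}[Barriers force error]\label{lem:force}
If a barrier supported in $\cS$ has height at least $H>0$, then $\Es\ge e^{-1/2}\min\{\eB(\cS),H\}$.
\end{lemma}

Without quantization, only constant vectors satisfy~\eqref{eq:barrier}.
With quantization, piecewise parabolic profiles do so on a line, as in~\cite{ceragioli}.
On a general graph, rounding a smooth profile need not give a barrier, because the rounding errors can exceed the slack in~\eqref{eq:barrier}.
We instead minimize the Laplacian energy over the quantizer levels under a small fictitious upward force.
The force makes the minimizer tall, and the discreteness of the levels then shows that it stays in place when the force is removed.

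\begin{lemma}[Existence of barriers]\label{lem:barrier}
Every nonempty $\cS\ne\cN$ supports a barrier of height at least $1/(6000\,d^5\lambda(\cS))$.
Moreover, $(q_n/d_n)\bm e_n$ is a barrier for every $n$, and $\cN$ supports barriers of arbitrarily large height.
\end{lemma}

Next, we construct gains.
A strong innovation term gives accurate sensors their proper weight quickly, but it also keeps local noise in the estimates.
A weak one admits little noise, but it acts so slowly that rounding errors accumulate.
We therefore pass through all strengths, from strong to weak.
Decreasing gains are classical~\cite{kar2012}; here the decrease is geometric and ends in finite time.

The agents update only in the slots divisible by $\tau_{\max}+1$, so each delayed value equals the current one.
They run $J$ phases, in the order $j=J-1,\ldots,0$, and then set all gains to zero.
Phase~$j$ consists of $K$ updates with
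\begin{equation}
\alpha_n=\frac{h}{q_n},\qquad \beta_n=\frac{h\gamma_jw_n}{q_n},\qquad \gamma_j=(1+\delta)^j\gamma_0.
\label{eq:schedule}
\end{equation}

\begin{lemma}[Decreasing innovation gains]\label{lem:anneal}
Let $0<\delta\le\frac12$, $0<\epsilon\le\sigma_{\max}$, and $\lambda>0$.
Suppose that $\lambda(\cS)\ge\lambda$ whenever $\eB(\cS)>\epsilon$, and let $Z=q_{\max}\sigma_{\max}^2/(q_{\min}\epsilon^2)$.
Then there are explicit $J$, $K$, $h$, and $\gamma_0$ for which~\eqref{eq:schedule} satisfies Assumption~\ref{ass:gains} and
\begin{equation}
\Etot\le(1+4\delta)\epsilon+\frac{C\ln^2(Z/\delta)}{\delta^2\lambda}
\label{eq:anneal}
\end{equation}
for every state and every noise law in~\eqref{eq:model}.
\end{lemma}

The three lemmas give the main result.

\begin{theorem}[Minimax error]\label{thm:law}
Under the model of Section~\ref{sec:problem}, for every $\delta\in(0,1]$ and all delays bounded by $\tau_{\max}$,
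\begin{equation}
e^{-1/2}\,\Phi(t_-)\le\Es\le(1+\delta)\,\Phi(t_+),
\label{eq:law}
\end{equation}
where $t_-=1/(6000\,d^5)$ and $t_+=C\delta^{-3}(\bar b+\ln(d/\delta))^2$.
The upper bound is attained by deterministic gains that do not depend on the measurements.
In particular,
\begin{equation}
\frac{\Phi(1)}{10^4\,d^5}\le\Es\le C(\bar b+\ln d)^2\,\Phi(1).
\label{eq:law2}
\end{equation}
\end{theorem}

Giving each agent one more bit replaces $\Phi(t)$ by $\Phi(t/2)$.
Hence, for fixed $\delta$, the two sides of~\eqref{eq:law} differ by a factor $(1+\delta)\sqrt e$ in error and by $O(\log d+\log\bar b)$ bits per message.
Neither gap depends on the number of agents or on the spread of the variances.

\begin{remark}[Worst-case noise and range]\label{rem:range}
The converse uses skewed two-point noise, and we do not claim it for Gaussian noise.
It also holds if the variances must equal $\sigma_n^2$, since missing variance can be placed on events of arbitrarily small probability.
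If $\kappa\ge2\sigma_{\max}^2/\eB(\cN)$, Theorems~\ref{thm:law} and~\ref{thm:design} remain true when the supremum in~\eqref{eq:minimax} is restricted to measurements in $[-\kappa,\kappa)$; see the proof of Lemma~\ref{lem:force}.
By convexity, the estimates then stay in this range, and each message fits in $b_n$ bits.
\end{remark}

\subsection{Spectral Interpretation}
Consider a $d$-regular graph with $\sigma_n=\sigma$ and $\Delta_n=\Delta$.
Let $\Lambda(k)$ be the least eigenvalue among all $k\times k$ principal submatrices of $L$, a version of the spectral profile~\cite{goel}.
Then
\[
\Phi(1)=\max_{1\le k\le N}\min\Big\{\frac{\sigma}{\sqrt k},\ \frac{d\Delta}{2\Lambda(k)}\Big\}.
\]
An error $\epsilon$ requires good expansion only for groups of up to about $\sigma^2/\epsilon^2$ agents.
The algebraic connectivity $\lambda_2(L)$ also responds to bottlenecks between much larger groups.
Such bottlenecks are harmless, because each side already holds enough information.

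\section{Network Design}\label{sec:design}
Let $\Gf$ be the connected graph of feasible links, with Laplacian $\Lf$.
In this section, $d$ is the maximum degree of $\Gf$.
A configuration consists of a connected spanning subgraph $\cG\subseteq\Gf$ and resolutions $\bm b$.
Its total rate, in bits per update, is $B=\sum_{(n,m)\in\mathcal E}(b_n+b_m)$.
For a target with
\begin{equation}
\eB(\cN)\le\epsilon\le\sigma_{\min}/2,
\label{eq:target}
\end{equation}
the design problem is
\begin{equation}
B^\star(\epsilon)=\inf\{B:\ \Es(\cG,\bm b)\le\epsilon\}.
\label{eq:design}
\end{equation}

The converse turns the constraint in~\eqref{eq:design} into linear inequalities that do not involve the chosen graph.
Set $A=5\cdot10^4d^5\epsilon$.
Call $\bm s>\bm0$ \emph{admissible} if
\begin{equation}
\|\f\|_s^2\le A\,\f^\top\Lf\f\quad\text{whenever }\eB(\supp\f)>1.7\epsilon.
\label{eq:admissible}
\end{equation}

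\begin{lemma}[Relaxation]\label{lem:relax}
Under~\eqref{eq:target}, the spacing vector $\bm\Delta$ of every configuration with $\Es\le\epsilon$ is admissible and satisfies $\Delta_{\max}\le4d\epsilon$.
\end{lemma}

Condition~\eqref{eq:admissible} involves exponentially many groups, but it can be tested approximately.
For other approximations of the spectral profile, see~\cite{rst}.

\begin{lemma}[Approximate test]\label{lem:test}
Given $\bm s>\bm0$, let $\chi\ge2$ be the least integer with $2^{\chi-1}\ge\chi\one^\top\bm s/s_{\min}$.
By solving $N$ linear programs, one can either
\begin{itemize}
\item[(a)] find $\f\ne\bm0$ with $\eB(\supp\f)>1.7\epsilon$ and $\|\f\|_s^2\ge2A\,\f^\top\Lf\f$, or
\item[(b)] certify that $\|\f\|_s^2\le10\chi A\,\f^\top\Lf\f$ whenever $\eB(\supp\f)>1.8\epsilon$.
\end{itemize}
\end{lemma}

Finally, we need a sparse graph that imitates $\Gf$.
The next lemma is an unweighted form of the known tree-augmentation approach to sparsification~\cite{kolla}, and we derive it from~\cite{bss}.
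Its polynomial loss costs only logarithmically many bits.

\begin{lemma}[Tree augmentation]\label{lem:sparse}
For every spanning tree of $\Gf$ and every integer $k\ge1$, one can add at most $4N/k$ feasible links in polynomial time so that the resulting Laplacian satisfies $\f^\top\Lf\f\le100\,d^5k^3\,\f^\top L\f$ for all $\f$.
\end{lemma}

Algorithm~\ref{alg:design} combines these steps.
It uses $\ell=\lceil\log_2(N\kappa/\epsilon)\rceil$ and $R=C_1d^{11}\ell^6$, where $C_1$ is a sufficiently large absolute constant.
Its loop is a cutting-plane iteration with simplices, in the spirit of~\cite{yamnitsky}.

\begin{algorithm}[t]
\footnotesize
\DontPrintSemicolon
\caption{Selection of rates, links, and gains}\label{alg:design}
\KwIn{$\Gf$, variances, range $\kappa$, delay bound $\tau_{\max}$, target $\epsilon$.}
$\bm s\leftarrow dA\one$\;
\While{the test of Lemma~\ref{lem:test} returns a vector $\f$}{
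$u_n\leftarrow s_nf_n^2/\|\f\|_s^2$ for all $n$\;
$s_n\leftarrow s_n\,(1+\frac1{2N})/(1+u_n)$ for all $n$\;}
$b_n\leftarrow\lceil\log_2(2\kappa R/s_n)\rceil$ for all $n$\;
Find a minimum spanning tree of $\Gf$ for the link costs $b_n+b_m$\;
Augment it by Lemma~\ref{lem:sparse} with $k=\ell$\;
Use the gains of Lemma~\ref{lem:anneal} with target $1.8\epsilon$, $\delta=1/45$, and $\lambda$ from~\eqref{eq:certified}\;
\end{algorithm}

\begin{theorem}[Global design guarantee]\label{thm:design}
Under the model of Section~\ref{sec:problem} and~\eqref{eq:target}, Algorithm~\ref{alg:design} stops after $O(N\log N)$ iterations.
Its output has at most $N-1+4N/\ell$ links, achieves $\Etot\le2\epsilon$ for every state and every noise law in~\eqref{eq:model}, and has total rate
\begin{equation}
B\le B^\star(\epsilon)+O\big(N\log(d\ell)\big).
\end{equation}
Moreover, $B^\star(\epsilon)\ge2(N-1)\log_2(\kappa/(2d\epsilon))$.
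\end{theorem}

Consequently, $B\le(1+o(1))B^\star(\epsilon)$ whenever $\log(d\ell)=o(\log(\kappa/\epsilon))$.
The comparison is with all connected topologies, all per-agent resolutions, and all convex gains.

\emph{Complexity:} The algorithm is centralized.
It solves $O(N^2\log N)$ linear programs in $N$ variables and performs polynomially many further arithmetic operations.

\section{Analytical Evaluation}\label{sec:evaluation}
We now evaluate the minimax error on three families of graphs.
The symbol $\asymp$ denotes equality up to constant factors.

\begin{corollary}[Standard topologies]\label{cor:examples}
Let $\sigma_n=\sigma$ and $\Delta_n=\Delta\le\sigma$ for all $n$.
\begin{itemize}
\item[(a)] On the grid $\{1,\ldots,M\}^D$, with constants depending only on $D$,
\[
\Es\asymp\frac{\sigma}{\sqrt N}+\sigma^{4/(D+4)}\Delta^{D/(D+4)}.
\]
\item[(b)] On every tree, $\Es\ge c\,\sigma^{2/3}\Delta^{1/3}$, where $c>0$ depends only on $d$.
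\item[(c)] On every graph, $\Es\ge e^{-1/2}\max\{\sigma/\sqrt N,\Delta/2\}$ and
\[
\Es\le\frac{\sigma}{\sqrt N}+2\Delta+\frac{d\Delta}{2\lambda_2(L)}\ln\frac{\sigma}{\Delta}.
\]
\end{itemize}
\end{corollary}

Until the centralized error is reached, halving the error asymptotically takes five bits on a line, three on a planar grid, and one on a bounded-degree expander.
Statement~(b) explains why Algorithm~\ref{alg:design} adds links to its tree: at a common rate, no bounded-degree tree approaches the performance of an expander.

For comparison, consider the bound of~\cite{source} in the same setting, with constant gains $\alpha$ and $\beta$.
For every $n$, that bound is at least the root-mean-square error of the lossless fixed point at Agent~$n$ plus $\frac{2\alpha}{N}\one^\top(\beta I+\alpha L)^{-1}\bm q$.
Let $u=\alpha\bar d/\beta$, where $\bar d$ is the mean degree.
The second term equals $u\Delta$.
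At an agent of minimum degree, the first is at least $\sigma\beta[(\beta I+\alpha L)^{-1}]_{nn}\ge\sigma/(1+u)$.
Therefore, on every graph and for all constant gains, that bound is at least
\[
\frac{\sigma}{1+u}+u\Delta\ge2\sqrt{\sigma\Delta}-\Delta\ge\sqrt{\sigma\Delta}.
\]
On large bounded-degree expanders, the minimax error is only $O(\Delta\ln(2\sigma/\Delta))$.
On grids, by contrast, Statement~(a) shows that cancellation of rounding errors cannot improve the exponent $D/(D+4)$ in the worst case.

\section{Conclusion}\label{sec:conclusion}
For per-agent undithered quantizers, the minimax error of consensus-plus-innovations estimation is described by the single formula~\eqref{eq:phi}, up to factors polynomial in the degree and the number of bits.
This description yields a joint choice of links, rates, and gains with a global guarantee.
The constants are large and have not been optimized, so the general bounds are informative mainly at high resolution.
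The schedule may also require many updates, and we have not optimized its running time.
The converse for resolutions that vary among the links of one sender, the error under Gaussian noise, and design under per-agent budgets remain open.

\appendix

\subsection*{Proof of Lemma~\ref{lem:force}}
Let $\bm z$ be the barrier.
By Assumption~\ref{ass:gains}, $\hat p_n[k+1]$ is a convex combination of $\hat p_n[k]$, $\tilde p_n$, and the mean of the received values.
Suppose that $\tilde{\bm p}\ge\bm z$ and that all estimates up to time $k$ are at least $\bm z$.
Since each $Q_m$ is nondecreasing, \eqref{eq:barrier} shows that all three quantities are at least $z_n$.
By induction, $\tilde{\bm p}\ge\bm z$ implies $\hat{\bm p}[k]\ge\bm z$ for all $k$.

Let $a=\min\{\eB(\cS),H\}$ and $p^\star=\max_nz_n-a\ge0$.
Outside $\cS$, set $v_n=0$.
Inside $\cS$, use the extremal law of Cantelli's inequality: $v_n=a$ with probability $\sigma_n^2/(\sigma_n^2+a^2)$, and $v_n=-\sigma_n^2/a$ otherwise.
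This law has mean zero and variance $\sigma_n^2$.
The event that $v_n=a$ for all $n\in\cS$ has probability
\[
\prod_{n\in\cS}(1+a^2w_n)^{-1}\ge\exp\big(-a^2/\eB(\cS)^2\big)\ge e^{-1}.
\]
On this event, $\tilde{\bm p}\ge\bm z$.
An agent maximizing $z_n$ then has error at least $a$ at all times, so $\Etot\ge e^{-1/2}a$ for all gains.

For Remark~\ref{rem:range}, note that $\Phi\ge\eB(\cN)$ and that~\eqref{eq:target} gives $\epsilon\ge\eB(\cN)$.
Both theorems therefore need this lemma only when $\eB(\cN)\le a\le\sigma_{\max}$.
The condition on $\kappa$ then gives $|v_n|\le\kappa/2$.
Inequality~\eqref{eq:barrier} is unchanged when $\bm z$ is shifted by a multiple of $\kappa\one$.
Shifting $p^\star$ with it into $[-\kappa/2,\kappa/2)$ places all measurements in $[-\kappa,\kappa)$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:barrier}}
If $\bm z\ge\bm0$, the right side of~\eqref{eq:barrier} is at least $q_n$.
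Hence,~\eqref{eq:barrier} holds wherever $z_n=0$, and $(q_n/d_n)\bm e_n$ is a barrier, of height $1/\lambda(\{n\})$.
The vectors $j\kappa\one$, $j=1,2,\ldots$, are barriers because $Q_m(j\kappa)>j\kappa$.

Since $\lambda(\cS)$ is the minimum of $\lambda$ over the connected components of $\cS$, we may assume that $\cS\ne\cN$ is connected and $|\cS|\ge2$.
Let $\bar\Delta$ be the largest spacing among the members of $\cS$ and their neighbors.
Each of these agents is adjacent to a member of $\cS$.
Thus, $\cS$ supports a single-agent barrier of height at least $\bar\Delta/(2d)$.

For $\f$ supported in $\cS$, the inequality $f_n^2\le2f_m^2+2(f_n-f_m)^2$ gives
\begin{equation}
\|\f\|_q^2=\tfrac12\sum_m\Delta_m\sum_{n\in\cN_m}f_n^2\le d\|\f\|_\Delta^2+2\bar\Delta\,\f^\top L\f.
\label{eq:compare}
\end{equation}
Let $\nu>0$ be the minimum of $\f^\top L\f/\|\f\|_\Delta^2$ over such $\f\ne\bm0$.
Then
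\begin{equation}
1/\lambda(\cS)\le d/\nu+2\bar\Delta.
\label{eq:lamnu}
\end{equation}

\emph{A flat test vector:} We use the standard truncation method for Sobolev inequalities~\cite{mazya}.
Let $\bm\phi\ge\bm0$ attain $\nu$, with $\|\bm\phi\|_\Delta=1$.
For $t>0$, define
\[
f^t_n=\min\{(\phi_n/t-1)_+,1\},\qquad P_t=\sum_{n:\,\phi_n>t}\Delta_n.
\]
Direct integration gives $\int_0^\infty P_t\,t\,dt=\frac12$ and $\int_0^\infty\bm\Delta^\top\f^t\,t\,dt=\frac14$.
For a link with $\phi_n\le\phi_m$,
\[
f^t_m-f^t_n=\frac1t\int_{\phi_n}^{\phi_m}1\{t<x<2t\}\,dx\le\frac{\phi_m-\phi_n}{t}.
\]
Using the inequality for one factor and the identity for the other yields $\int_0^\infty(f_m^t-f_n^t)^2\,t\,dt\le(\phi_m-\phi_n)^2\ln2$.
Therefore, $\int_0^\infty(\f^t)^\top L\f^t\,t\,dt\le\nu\ln2$.
Since $\ln2+\frac12<\frac54$, some $t$ satisfies
\[
(\f^t)^\top L\f^t/\nu+P_t<5\,\bm\Delta^\top\f^t.
\]
Fix this $t$ and write $\f=\f^t$, $P=P_t$, $F=\bm\Delta^\top\f$, and $\cS'=\supp\f\subseteq\cS$.
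Since $0<F\le P$,
\begin{equation}
\f^\top L\f\le4\nu F,\qquad P\le5F.
\label{eq:flat}
\end{equation}

\emph{A tall minimizer:} Let $\eta=1/(8d)$.
Minimize
\[
V(\bm y)=\tfrac12\bm y^\top L\bm y-\eta\,\bm\Delta^\top\bm y
\]
over the vectors with $y_n\in\Delta_n(\mathbb Z+\frac12)$ on $\cS'$ and $y_n=0$ elsewhere.
A minimizer $\bm y$ exists because $L$ is positive definite on vectors supported in $\cS'\ne\cN$.
Let $a=\eta/(8\nu)$, and compare $\bm y$ with the vector whose entries on $\cS'$ are $Q_n(af_n)$.
That vector is $a\f+\bm\zeta$, where $\|\bm\zeta\|^2\le\bar\Delta P/4$ and $|\bm\Delta^\top\bm\zeta|\le\bar\Delta P/2$.
By~\eqref{eq:flat},
\begin{align*}
V(\bm y)&\le a^2\f^\top L\f+2d\|\bm\zeta\|^2-\eta aF+\tfrac12\eta\bar\Delta P\\
&\le-\frac{\eta^2P}{80\nu}+\frac{(d+\eta)\bar\Delta P}{2}.
\end{align*}
On the other hand, $V(\bm y)\ge-\eta P\max_{n\in\cS'}y_n$.
Hence,
\begin{equation}
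\max_{n\in\cS'}y_n\ge\frac1{640\,d\nu}-\big(4d^2+\tfrac12\big)\bar\Delta.
\label{eq:tall}
\end{equation}

\emph{Removal of the force:} We claim that
\begin{equation}
[L\bm y]_n\le d_n\Delta_n/2\quad\text{for all }n\in\cS'.
\label{eq:stable}
\end{equation}
Let $\bm r=L\bm y-\eta\bm\Delta$.
If $\bm u$ is supported in $\cS'$ and $u_m\in\Delta_m\mathbb Z$ for all $m$, then $V(\bm y\pm\bm u)\ge V(\bm y)$, that is,
\begin{equation}
|\bm u^\top\bm r|\le\tfrac12\bm u^\top L\bm u.
\label{eq:move}
\end{equation}
In particular, $|r_m|\le d_m\Delta_m/2$ on $\cS'$.
Fix $n\in\cS'$, and let $s=2^{-j}\Delta_n$, where the integer $j$ satisfies $2d\le2^j<4d$.
Then $\eta\Delta_n<s/2$ and $ds\le\Delta_n/2$.
Every ratio $\Delta_m/s$ is a power of two, so one of two cases occurs.

In the first case, every neighbor $m\in\cS'$ of $n$ has $\Delta_m\ge2s$.
Then $y_n$, $\Delta_n/2$, and all neighboring $y_m$ lie in $s\mathbb Z$.
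The number $[L\bm y]_n-d_n\Delta_n/2$ lies in $s\mathbb Z$ and is at most $\eta\Delta_n<s$.
It is therefore nonpositive.

In the second case, some neighbor $m\in\cS'$ has $\Delta_m\le s$.
Applying~\eqref{eq:move} to $\bm u=\Delta_n\bm e_n+s\bm e_m$ gives
\begin{align*}
\Delta_nr_n&\le\tfrac12d_n\Delta_n^2+\tfrac12d_ms^2-s\Delta_n+s|r_m|\\
&\le\tfrac12d_n\Delta_n^2+ds^2-s\Delta_n\le\tfrac12d_n\Delta_n^2-\tfrac12s\Delta_n.
\end{align*}
Thus, $[L\bm y]_n=r_n+\eta\Delta_n\le d_n\Delta_n/2$, which proves~\eqref{eq:stable}.

\emph{The barrier:} Let $z_n=(y_n-\Delta_n/2)_+$.
Then $\bm z$ is supported in $\cS'$, and $Q_m(z_m)\ge y_m$ for every $m$.
Where $z_n>0$, inequality~\eqref{eq:stable} gives
\[
d_nz_n\le\sum_{m\in\cN_n}y_m\le\sum_{m\in\cN_n}Q_m(z_m).
\]
So $\bm z$ is a barrier, and by~\eqref{eq:tall} its height is at least $1/(640d\nu)-(4d^2+1)\bar\Delta$.
Let $H$ be the larger of its height and that of the single-agent barrier above.
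Then $\bar\Delta\le2dH$ and $1/\nu\le640d(1+2d+8d^3)H\le5760\,d^4H$.
By~\eqref{eq:lamnu}, $1/\lambda(\cS)\le6000\,d^5H$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:anneal}}
Note that $Z\ge1$.
Let $J$ be the least integer with $(1+\delta)^{J-2}\ge Z/\delta^3$, and set
\[
\xi=\delta(1+\delta)^{-J},\quad T=\frac{4\ln(1/\xi)}{\lambda\delta},\quad \gamma_0=\frac{\delta\epsilon^2q_{\min}}{T}.
\]
Choose the integer $K$ so large that $h=T/K$ satisfies $h(d_n+\gamma_{J-1}w_n)\le q_n/2$ for all $n$.
Then Assumption~\ref{ass:gains} holds, and $JT\le C\ln^2(Z/\delta)/(\delta^2\lambda)$.

An update in phase $j$ has the form
\[
\hat{\bm p}\ \mapsto\ W_j\hat{\bm p}+h\gamma_j\diag(\bm q)^{-1}\diag(\bm w)\tilde{\bm p}+\bm\zeta,
\]
where $\|\bm\zeta\|_\infty\le h$ and
\[
W_j=I-h\diag(\bm q)^{-1}\big(L+\gamma_j\diag(\bm w)\big).
\]
The matrix $W_j$ is nonnegative, has row sums at most one and diagonal entries at least $\frac12$, and is self-adjoint for $\langle\cdot,\cdot\rangle_q$.
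By Gershgorin's theorem, its spectrum lies in $[0,1]$.

\emph{Weights of the final estimate:} Number the updates backward in time, $i=0,\ldots,JK-1$, so that update $i$ belongs to phase $j(i)=\lfloor i/K\rfloor$.
Fix an agent $n$, and define
\[
\bm u_0=\bm e_n/q_n,\quad \bm u_{i+1}=W_{j(i)}\bm u_i,\quad \bm g=\sum_{i<JK}h\gamma_{j(i)}\bm u_i.
\]
The $\bm u_i$ are nonnegative and nonzero, with $\|\bm u_i\|_\infty$ nonincreasing and $\|\bm u_i\|_q^2\le1/q_{\min}$.
Unrolling the updates and using self-adjointness shows that the final estimate of Agent~$n$ is within $JT$ of
\[
\langle\bm g,\tilde{\bm p}\rangle_w+\langle\bm u_{JK},\tilde{\bm p}\rangle_q.
\]
Since $\bm q^\top\bm u_{i+1}=\bm q^\top\bm u_i-h\gamma_{j(i)}\bm w^\top\bm u_i$, we have $\bm w^\top\bm g+\bm q^\top\bm u_{JK}=1$.
This linear estimate is therefore unbiased.
Its first term has variance at most $\sum_mw_mg_m^2\le\|\bm g\|_\infty$, and the second is bounded similarly.
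By Minkowski's inequality, the error of Agent~$n$ is at most
\begin{equation}
\|\bm g\|_\infty^{1/2}+\big(\sigma_{\max}^2q_{\max}\|\bm u_{JK}\|_\infty\big)^{1/2}+JT.
\label{eq:three}
\end{equation}

\emph{One phase:} Let $\mu_j=\sum_{i:\,j(i)=j}h\gamma_j\bm w^\top\bm u_i>0$, so that $\sum_j\mu_j\le1$.
Set
\[
\theta_j=\frac{(1+\delta)\epsilon^2\mu_j}{\gamma_jT}.
\]
The mean of $\bm w^\top\bm u_i$ over phase $j$ is $\mu_j/(\gamma_jT)$.
By Markov's inequality, at least $\delta K/2$ indices of the phase satisfy $\bm w^\top\bm u_i\le\theta_j/\epsilon^2$.
Call these indices good.

As in heat-kernel bounds based on the spectral profile~\cite{goel}, consider $\f_i=(\bm u_i-\theta_j\one)_+$ for $jK\le i\le(j+1)K$.
If $i$ is good and $\f_i\ne\bm0$, then $\theta_j\sum_{m\in\supp\f_i}w_m<\bm w^\top\bm u_i\le\theta_j/\epsilon^2$, so $\eB(\supp\f_i)>\epsilon$.
Hence, $\f_i^\top L\f_i\ge\lambda\|\f_i\|_q^2$ at every good index.
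From $\bm u_i\le\f_i+\theta_j\one$ and $W_j\one\le\one$, we obtain $\bm0\le\f_{i+1}\le W_j\f_i$.
Therefore,
\[
\|\f_{i+1}\|_q^2\le\langle\f_i,W_j\f_i\rangle_q\le\|\f_i\|_q^2-h\,\f_i^\top L\f_i.
\]
The squared norm never increases, and it is multiplied by at most $e^{-h\lambda}$ at each good index.
At the end of the phase, it is at most $e^{-\lambda\delta T/2}/q_{\min}=\xi^2/q_{\min}$.
It follows that
\begin{equation}
\|\bm u_{(j+1)K}\|_\infty\le\theta_j+\xi/q_{\min}.
\label{eq:phase}
\end{equation}

\emph{All phases:} Phase $j$ contributes at most $\gamma_jT\|\bm u_{jK}\|_\infty$ to $\|\bm g\|_\infty$.
By~\eqref{eq:phase},
\begin{align*}
\frac{\|\bm g\|_\infty}{\epsilon^2}&\le\delta+\sum_{j=0}^{J-2}\big[(1+\delta)^2\mu_j+\xi\delta(1+\delta)^{j+1}\big]\\
&\le2\delta+(1+\delta)^2\le(1+2\delta)^2.
\end{align*}
The choice of $J$ gives $\theta_{J-1}\le\delta^2/(Zq_{\min})$ and $\xi\le\delta^2/Z$.
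So the second term of~\eqref{eq:three} is at most $\sqrt2\,\delta\epsilon$.
The estimates do not change after the last phase, and~\eqref{eq:anneal} follows. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:law}}
For the lower bound, apply Lemmas~\ref{lem:force} and~\ref{lem:barrier} to a group attaining $\Phi(t_-)$, with $H=\Phi(t_-)$.

For the upper bound, let $\epsilon=\Phi(t_+)\le\sigma_{\max}$ and $\lambda=t_+/\epsilon$.
By~\eqref{eq:phi}, $\eB(\cS)>\epsilon$ implies $\lambda(\cS)\ge\lambda$.
We may take $t_+\ge1$.
The group consisting of the noisiest agent then gives $\epsilon\ge\min\{\sigma_{\max},\kappa2^{-\bar b}\}\ge\sigma_{\max}2^{-\bar b}$.
Also, $q_{\max}/q_{\min}\le d\,2^{\bar b}$, so $Z\le d\,8^{\bar b}$.
Apply Lemma~\ref{lem:anneal} with $\delta/5$ in place of $\delta$.
If the constant in $t_+$ is large enough, the last term of~\eqref{eq:anneal} is at most $\delta\epsilon/5$, which proves~\eqref{eq:law}.

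Finally, $\Phi(t)\ge t\Phi(1)$ for $t\le1$ and $\Phi(t)\le t\Phi(1)$ for $t\ge1$.
Taking $\delta=1$ and using $6000\sqrt e<10^4$ gives~\eqref{eq:law2}. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:relax}}
The single-agent barriers and Lemma~\ref{lem:force} give $\min\{\sigma_n,q_n/d_n\}\le\sqrt e\,\epsilon$.
Since $\sigma_n\ge2\epsilon$, we have $q_n\le2d\epsilon$.
Every agent has a neighbor, so $\Delta_{\max}\le2q_{\max}\le4d\epsilon$.

Let $\eB(\supp\f)>1.7\epsilon>\sqrt e\,\epsilon$.
The lower bound in~\eqref{eq:law} gives $\|\f\|_q^2\le10^4d^5\epsilon\,\f^\top L\f$.
For each $m$, choose a neighbor $n$ in $\cG$ and use $f_m^2\le2f_n^2+2(f_m-f_n)^2$.
Each link is chosen at most twice, so
\[
\|\f\|_\Delta^2\le4\|\f\|_q^2+4\Delta_{\max}\f^\top L\f\le A\,\f^\top L\f\le A\,\f^\top\Lf\f.
\]
This is~\eqref{eq:admissible}. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:test}}
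Let $\rho=1/(10\chi)$.
For each $n$, test the feasibility of
\begin{equation}
\begin{gathered}
\bm0\le\bm\phi\le\one,\qquad \phi_n=1,\\
\Lf\bm\phi\le(\rho/A)\bm s,\qquad \bm w^\top\bm\phi\le(1.8\epsilon)^{-2}.
\end{gathered}
\label{eq:lp}
\end{equation}
Suppose that the inequality in (b) fails for a vector with support $\cS$.
The minimum $\nu$ of $\f^\top\Lf\f/\|\f\|_s^2$ over vectors supported in $\cS$ is then below $\rho/A$.
Take a nonnegative minimizer $\bm\phi$ with largest entry one.
It satisfies $[\Lf\bm\phi]_m=\nu s_m\phi_m$ on $\cS$ and $[\Lf\bm\phi]_m\le0$ elsewhere, so it solves~\eqref{eq:lp} for some $n$.
Thus, (b) holds if all $N$ programs are infeasible.

Otherwise, let $\bm\phi$ solve one of them.
For $0\le k<\chi$, define $\f_k=(\bm\phi-(0.9+k\rho)\one)_+$ and $g_k=\bm s^\top\f_k$.
Then $g_0\le\chi\rho\,\one^\top\bm s$ and $g_{\chi-1}\ge\rho s_{\min}$.
By the choice of $\chi$, some $k\le\chi-2$ has $g_k\le2g_{k+1}$.
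Truncation is nondecreasing and $1$-Lipschitz, and $x^2\ge4\rho(x-\rho)_+$.
Hence,
\[
\f_k^\top\Lf\f_k\le\f_k^\top\Lf\bm\phi\le\frac{\rho g_k}{A}\le\frac{2\rho g_{k+1}}{A}\le\frac{\|\f_k\|_s^2}{2A}.
\]
The support of $\f_k$ has total precision at most $(1.8\epsilon)^{-2}/0.9<(1.7\epsilon)^{-2}$.
So $\f_k$ satisfies (a). \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:sparse}}
We use the following case of~\cite[Theorem~1.1]{bss}.
A weighted graph on $N'$ vertices with Laplacian $L'$ has a reweighted subgraph with at most $4(N'-1)$ edges whose Laplacian $L''$ satisfies $\bm x^\top L'\bm x\le\bm x^\top L''\bm x\le9\,\bm x^\top L'\bm x$ for all $\bm x$.
This subgraph can be found in polynomial time.

Root the tree, and repeatedly detach a lowest subtree with at least $k$ agents.
Each detached piece has at most $1+d(k-1)\le dk$ agents, and the remainder has fewer than $k$.
This gives $N'\le1+N/k$ connected pieces.
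Join two pieces by an edge whose weight is the number of feasible links between them.
The weighted degrees are at most $d^2k$.
Sparsify this graph as above.
By comparing diagonal entries, each new weight is at most $9d^2k$.
For each retained edge, activate one feasible link between the two pieces.
This adds at most $4N/k$ links.

Given $\f$, let $\bar{\f}$ be constant on each piece and equal to $\f$ at one agent of that piece.
The Cauchy--Schwarz inequality along tree paths gives $\|\f-\bar{\f}\|^2\le(dk)^2\f^\top L\f$.
Thus, the quadratic forms of $L$ and $\Lf$ at $\f-\bar{\f}$ are both at most $2d^3k^2\f^\top L\f$.
By construction, $\bar{\f}^\top\Lf\bar{\f}\le9d^2k\,\bar{\f}^\top L\bar{\f}$.
Combining these bounds,
\[
\f^\top\Lf\f\le\big[18d^2k(2+4d^3k^2)+4d^3k^2\big]\f^\top L\f,
\]
and the bracket is at most $100d^5k^3$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:design}}
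\emph{Invariant:} Throughout the loop, every admissible $\bm s^\star$ satisfies
\begin{equation}
\sum_ns_n^\star/s_n\le N.
\label{eq:invariant}
\end{equation}
This holds initially because~\eqref{eq:admissible} with $\f=\bm e_n$ gives $s_n^\star\le dA$.
In an iteration, $\sum_nu_ns_n^\star/s_n=\|\f\|_{s^\star}^2/\|\f\|_s^2\le\frac12$.
The new sum is therefore at most $(N+\frac12)/(1+\frac1{2N})=N$.

\emph{Termination:} By~\eqref{eq:target}, each $\f$ in~\eqref{eq:admissible} vanishes somewhere, so $\|\f\|^2\le N^2\f^\top\Lf\f$.
Hence, $AN^{-2}\one$ is admissible, and~\eqref{eq:invariant} gives $s_{\min}\ge AN^{-3}$.
Since $\prod_n(1+u_n)\ge1+\sum_nu_n=2$, each iteration multiplies $\prod_ns_n$ by at most $\sqrt e/2<1$.
There are thus $O(N\log N)$ iterations.
Each multiplies $s_{\max}$ by at most $1+\frac1{2N}$, so $s_{\max}\le AN^{O(1)}$ and $\chi=O(\log N)=O(\ell)$ throughout.

\emph{Error:} At termination, Lemma~\ref{lem:test}(b) holds.
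Taking $\f=\bm e_n$ gives $s_n\le10\chi Ad$.
For large $C_1$, it follows that $\Delta_n\le s_n/R\le\kappa$, so $b_n\ge1$.
The lower bound on $s_{\min}$ gives $\bar b=O(\ell+\log C_1)$.
Inequality~\eqref{eq:compare} holds for every $\f$ with $\Delta_{\max}$ in place of $\bar\Delta$.
Combining it with Lemmas~\ref{lem:test}(b) and~\ref{lem:sparse}, every group with $\eB(\cS)>1.8\epsilon$ satisfies
\begin{equation}
\frac1{\lambda(\cS)}\le\frac1\lambda:=\frac{10\chi Ad\,(100d^5\ell^3+2)}{R}=O\Big(\frac{\epsilon}{C_1\ell^2}\Big).
\label{eq:certified}
\end{equation}
Lemma~\ref{lem:anneal}, with target $1.8\epsilon$, $\delta=1/45$, and $\ln Z=O(\ell+\log C_1)$, now gives
\[
\Etot\le1.96\,\epsilon+O\Big(\frac{(\ell+\log C_1)^2}{C_1\ell^2}\Big)\epsilon.
\]
This is at most $2\epsilon$ for a large absolute $C_1$.

\emph{Rate:} Take any configuration with $\Es\le\epsilon$, resolutions $\bm b^\star$, spacings $\bm\Delta^\star$, and total rate $B'$.
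Let $d_n^\star\le d$ be the degrees in one of its spanning trees.
The choice of $b_n$ gives
\[
b_n\le b_n^\star+\log_2(2R)+\log_2(\Delta_n^\star/s_n).
\]
By Lemma~\ref{lem:relax}, \eqref{eq:invariant}, and Jensen's inequality,
\[
\sum_nd_n^\star\log_2\frac{\Delta_n^\star}{s_n}\le2(N-1)\log_2\frac{dN}{2(N-1)}\le2N\log_2d.
\]
Therefore, the minimum spanning tree in Algorithm~\ref{alg:design} costs at most $\sum_nd_n^\star b_n\le B'+2N\log_2(2dR)$.
The added links cost at most $8N\bar b/\ell=O(N)$.
Taking the infimum over the competing configurations proves the rate bound.
Finally, Lemma~\ref{lem:relax} gives $b_n^\star\ge\log_2(\kappa/(2d\epsilon))$, and every configuration has at least $N-1$ links. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:examples}}
\emph{Lower bounds:} Lemmas~\ref{lem:force} and~\ref{lem:barrier}, applied to $\cN$ and to a single agent, give the lower bound in (c).

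For (a), let $m=\lfloor(\sigma/\Delta)^{2/(D+4)}\rfloor\ge1$.
If $m\ge M$, the term $\sigma/\sqrt N$ dominates.
Otherwise, let $\cS=\{1,\ldots,m\}^D$, so that $\eB(\cS)=\sigma m^{-D/2}$.
The test vector $\prod_{j=1}^D\sin(\pi i_j/(m+1))$ on $\cS$, together with $q_n\ge\Delta/2$, gives $\lambda(\cS)\le2D\pi^2/(\Delta m^2)$.
Both $\sigma m^{-D/2}$ and $\Delta m^2$ have order $\sigma^{4/(D+4)}\Delta^{D/(D+4)}$, and Theorem~\ref{thm:law} applies.

For (b), let $k=\lceil(\sigma/\Delta)^{2/3}\rceil$.
If $k>N$, the lower bound in (c) suffices.
Otherwise, root the tree and let $\cS$ be a lowest subtree with at least $k$ agents.
It has at most $dk$ agents and at most one outgoing link.
Thus, $\eB(\cS)\ge\sigma/\sqrt{dk}$, and its indicator vector gives $\lambda(\cS)\le2/(k\Delta)$.
Theorem~\ref{thm:law} gives the claim.

\emph{Upper bounds:} Run $k$ updates with $\alpha_n=1/(2d)$ and $\beta_n=0$, spaced $\tau_{\max}+1$ slots apart, and then stop.
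The matrix $I-L/(2d)$ is stochastic and positive semidefinite, and each update adds a rounding error of at most $\Delta/4$.
The error of Agent~$n$ is therefore at most
\[
\sigma\big([e^{-kL/d}]_{nn}\big)^{1/2}+k\Delta/4.
\]
The Laplacian of a line with $M$ agents has eigenvalues $4\sin^2(\pi j/(2M))\ge4j^2/M^2$ for $0\le j<M$, and unit eigenvectors with squared entries at most $2/M$.
On the grid, $d\le2D$, so
\[
[e^{-kL/d}]_{nn}\le\Big(\frac2M\sum_{j=0}^{M-1}e^{-2kj^2/(DM^2)}\Big)^D\le C_D\Big(\frac1N+k^{-D/2}\Big),
\]
where $C_D$ depends only on $D$.
Taking $k=\lceil(\sigma/\Delta)^{4/(D+4)}\rceil$ proves (a).
On any graph, $[e^{-kL/d}]_{nn}\le1/N+e^{-k\lambda_2(L)/d}$.
Taking $k=\lceil2d\ln(\sigma/\Delta)/\lambda_2(L)\rceil$ proves (c). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{kar2012} S.~Kar, J.~M.~F. Moura, and K.~Ramanan, ``Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.
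\bibitem{source} M.~Barzegaran and H.~Jafarkhani, ``Joint estimation and network configuration in multi-agent systems,'' arXiv:2610.40826, 2026.
\bibitem{ceragioli} F.~Ceragioli and P.~Frasca, ``Consensus and disagreement: The role of quantized behaviours in opinion dynamics,'' arXiv:1607.01482, 2016.
\bibitem{amir} G.~Amir, I.~Arieli, G.~Ashkenazi-Golan, and R.~Peretz, ``Granular DeGroot dynamics -- a model for robust naive learning in social networks,'' arXiv:2102.11768, 2021.
\bibitem{ciliberti} S.~Ciliberti, G.~Caldarelli, P.~De~Los~Rios, L.~Pietronero, and Y.-C. Zhang, ``Discretized diffusion processes,'' arXiv:cond-mat/0010253, 2000.
\bibitem{croci} M.~Croci and M.~B. Giles, ``Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision,'' arXiv:2010.16225, 2020.
\bibitem{ghosh} A.~Ghosh and S.~Boyd, ``Growing well-connected graphs,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2006.
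\bibitem{kar2010} S.~Kar and J.~M.~F. Moura, ``Distributed consensus algorithms in sensor networks: Quantized data and random link failures,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, 2010.
\bibitem{li2011} T.~Li, M.~Fu, L.~Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~2, 2011.
\bibitem{frasca} P.~Frasca, R.~Carli, F.~Fagnani, and S.~Zampieri, ``Average consensus on networks with quantized communication,'' \emph{Int. J. Robust Nonlinear Control}, vol.~19, no.~16, 2009.
\bibitem{goel} S.~Goel, R.~Montenegro, and P.~Tetali, ``Mixing time bounds via the spectral profile,'' \emph{Electron. J. Probab.}, vol.~11, 2006.
\bibitem{rst} P.~Raghavendra, D.~Steurer, and P.~Tetali, ``Approximations for the isoperimetric and spectral profile of graphs and related parameters,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2010.
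\bibitem{kolla} A.~Kolla, Y.~Makarychev, A.~Saberi, and S.-H. Teng, ``Subgraph sparsification and nearly optimal ultrasparsifiers,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2010.
\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' arXiv:0808.0163, 2008.
\bibitem{yamnitsky} B.~Yamnitsky and L.~A. Levin, ``An old linear programming algorithm runs in polynomial time,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 1982.
\bibitem{mazya} V.~G. Maz'ya, \emph{Sobolev Spaces}. Berlin: Springer, 1985.
\end{thebibliography}

\end{document}
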